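# A Short Proof That Linear Programming over the Algebraic Integers Is Polynomial in Dimension, Degree, and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Beling proved that, with unit-cost real arithmetic, a linear program whose coefficients are real algebraic integers can be solved in time polynomial in its dimension, its conjugate size, and the degree of the field generated by its coefficients. We give a short, self-contained proof. The algorithm is a single loop that solves a weighted least-squares problem and adjusts the weights by the residual. One orthogonality relation, used twice, shows that the loop stops quickly and that its answer is exact. The proof needs no volume estimate, perturbation, rounding, or inner iterative procedure.

**Key Words.** Linear programming, Algebraic numbers, Real-number model, Least squares, Rescaling algorithms.

## 1. Introduction

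In the real-number model of computation [3], each addition, subtraction, multiplication, division, or comparison of real numbers costs one unit of time. Adler and Beling [1, Theorem 3.1] showed that in this model a linear program (LP) with real algebraic integer coefficients is solvable in time polynomial in its dimension, degree, and conjugate size. They bound determinants by means of algebraic conjugates and then follow the classical ellipsoid argument. That argument encloses the problem in a box, perturbs it to an open system, bounds a volume from below, runs a finite-precision ellipsoid method, and converts the result into an exact solution.

Later algorithms provide other routes to the theorem. The determinant bounds can be combined with the layered interior-point method of Vavasis and Ye [15] or with the proximity framework of Dadush, Natura, and Végh [6]. The theorem also follows from the recent strongly polynomial algorithms of OpenAI and of Li, Tang, and Fang (see [10] for both). These results are stronger, but their proofs are far longer.

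The simplest earlier route known to us goes through the rescaling algorithms of Chubanov [5], Dadush, Végh, and Zambelli [7], and especially Peña and Soheili [11]. These algorithms discard a variable once its scale passes a threshold, and so avoid perturbation and rounding. They alternate between two mechanisms, a first-order iteration and a rescaling step, and each mechanism needs its own analysis.

In this paper we keep the threshold rule and replace both mechanisms by one explicit update. The residual of a weighted least-squares problem is orthogonal to every admissible vector. Applied to the minimizer, this fact shows that the product of the weights grows geometrically. Applied to a fixed basic solution, it shows that no variable used by that solution is ever discarded. This is the whole analysis.

The ingredients have clear precedents. The determinant estimate is Liouville's norm argument, used as in [1] and proved again here. The threshold rule and the form of Proposition 3.2 follow [11, Algorithm 1 and Proposition 1]. The update is a damped Newton step for a sum of logarithms, estimated as in Karmarkar [9]. Related Newton methods for feasibility are due to de Ghellinck and Vial [8] and Chan-Hon-Tong [4]. Our contribution is the combination of this step with the threshold rule, and the resulting proof. We assume only elementary linear algebra, LP duality, and three textbook facts about number fields.

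Section 2 bounds the minors of a matrix of algebraic integers. Section 3 proves the theorem. Section 4, which the main proof does not need, removes the degree and size from the input and admits all real algebraic coefficients. Section 5 contains remarks.

## 2. Algebraic Preliminaries

DEFINITION. An *algebraic integer* is a complex root of a monic polynomial with integer coefficients. The *conjugates* of an algebraic number are the roots of its minimal polynomial over $\mathbb Q$. The *degree* of a subfield of $\mathbb C$ is its dimension over $\mathbb Q$.

Let $F\subset\mathbb C$ be a field of finite degree $d$. We use the following facts (see, e.g., [14, Chapter 2]).

(i) The algebraic integers in $F$ form a ring.

(ii) There are exactly $d$ field embeddings $\sigma_1,\dots,\sigma_d\colon F\to\mathbb C$, where $\sigma_1$ is the inclusion. For $\alpha\in F$, each $\sigma_i(\alpha)$ is a conjugate of $\alpha$.

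(iii) If $\alpha\in F$ is a nonzero algebraic integer, then $\prod_i\sigma_i(\alpha)$ is a nonzero element of $\mathbb Z$.

We count the empty determinant, 1, among the minors of a matrix.

PROPOSITION 2.1. *Let $M$ be a matrix with $N$ columns whose entries are algebraic integers in a field of degree $d$. Suppose that all conjugates of the entries have modulus at most $t$, where $t\ge1$, and put $H=(Nt)^N$. Then every nonzero minor $\Delta$ of $M$ satisfies*
$$H^{1-d}\le|\Delta|\le H.$$

PROOF. Each $\sigma_i(\Delta)$ is a determinant of some order $k\le N$ with entries of modulus at most $t$. Hence $|\sigma_i(\Delta)|\le k!\,t^k\le H$, and the case $i=1$ is the upper bound. By (i) and (iii),
$$1\le\prod_i|\sigma_i(\Delta)|\le|\Delta|\,H^{d-1}.\qquad\square$$

## 3. Linear Programming by Weighted Least Squares

As in [1], the problem is
$$\text{(P)}\qquad \max\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\le b,$$
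where $A$ is an $m\times n$ matrix of full column rank, and the set $\Psi$ of entries of $A$, $b$, and $c$ consists of real algebraic integers.

DEFINITION. The *degree* of (P), written $\deg(A,b,c)$, is the degree of the field $\mathbb Q(\Psi)$. Let $T$ be the largest modulus of a conjugate of a member of $\Psi$. The *conjugate size* of (P) is $L(A,b,c)=n\log(nT)$, where $\log$ has base 2.

Since $A\ne0$, fact (iii) gives $T\ge1$. The input consists of $A$, $b$, $c$, the degree, and the conjugate size. To *solve* (P) is to report correctly that it is infeasible, to report correctly that it is unbounded, or to return optimal solutions of both (P) and its dual.

We first treat a system $G\xi=g$, $\xi\ge0$. Write $M=[\,G\ \ {-g}\,]$, and let $N$ be the number of columns of $M$. Any $z\ge0$ with $Mz=0$ and $z_N>0$ yields the solution $\xi=(z_1,\dots,z_{N-1})/z_N$. If such a vector exists, there is one whose nonzero components are of comparable size.

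DEFINITION. A vector $v\ge0$ in $\mathbb R^N$ is *$K$-balanced* if $v_1+\dots+v_N\le Kv_j$ whenever $v_j>0$.

PROPOSITION 3.1. *Let $M=[\,G\ \ {-g}\,]$ be a real matrix satisfying the hypotheses of Proposition 2.1, and let $K\ge NH^d$. If $G\xi=g$, $\xi\ge0$ is feasible, then there is a $K$-balanced vector $v$ with $Mv=0$ and $v_N>0$.*

PROOF. Take a solution $\xi$ of minimal support. The columns of $G$ in this support are linearly independent, since otherwise we could move $\xi$ along a dependence among them until a component vanished. Select rows of these columns to form a nonsingular square matrix $D$, and put $v=|\det D|\,(\xi,1)$. Then $v\ge0$, $Mv=0$, and $v_N>0$.

By Cramer's rule, every nonzero component of $v$ is the absolute value of a minor of $M$. Thus, whenever $v_j>0$, Proposition 2.1 gives
$$v_1+\dots+v_N\le NH\le NH^dv_j.\qquad\square$$

We now give the algorithm. It makes no use of the algebraic nature of the data.

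ALGORITHM W. The input is a real $r\times N$ matrix $M$ and a number $K\ge1$. Start with weights $w_1=\dots=w_N=1$.

1. Put $J=\{j: w_j\le K\}$ and $V=\{v\in\mathbb R^N: Mv=0,\ v_j=0\text{ for }j\notin J\}$. Find the $z\in V$ that minimizes $\sum_{j\in J}(1-w_jz_j)^2$.
2. If $z_j>0$ for every $j\in J$ (in particular, if $J$ is empty), return $z$.
3. Otherwise put $q_j=1-w_jz_j$ for $j\in J$, and $\gamma=\sum_{j\in J}q_j^2$. Multiply $w_j$ by $1+q_j/(2\gamma)$ for each $j\in J$, and go to Step 1.

PROPOSITION 3.2. *Algorithm W executes Step 3 at most $4N\ln(2K)$ times and uses $O(r^2N^2\log 2K)$ operations. Its output satisfies $z\ge0$ and $Mz=0$. If $v$ is $K$-balanced and $Mv=0$, then $z_j>0$ whenever $v_j>0$.*

PROOF. Consider an iteration that begins with positive weights. Let $M'$ be obtained from the columns of $M$ indexed by $J$ by dividing column $j$ by $w_j$. As $v$ ranges over $V$, the vector $(w_jv_j)_{j\in J}$ ranges over the kernel of $M'$. The residual $q=(1-w_jz_j)_{j\in J}$ is therefore the orthogonal projection of the all-ones vector onto the row space of $M'$. Gram–Schmidt orthogonalization without normalization computes $q$, and hence $z$, in $O(r^2N)$ operations and with no square roots. Moreover,
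$$\sum_{j\in J}q_jw_jv_j=0\qquad\text{for every }v\in V.\tag{1}$$

*The product of the weights grows.* If Step 3 is reached, then some $q_j\ge1$, so $\gamma\ge1$. Taking $v=z$ in (1) gives $\sum q_j(1-q_j)=0$, that is, $\sum q_j=\gamma$. The numbers $u_j=q_j/(2\gamma)$ thus satisfy
$$\sum_{j\in J}u_j=\frac12,\qquad \sum_{j\in J}u_j^2=\frac1{4\gamma}\le\frac14 .$$
In particular $|u_j|\le\frac12$, so the weights stay positive. No weight ever exceeds $2K$, because a weight changes only while it is at most $K$.

Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, Step 3 increases $\sum_{j=1}^N\ln w_j$ by at least $\frac12-\frac14=\frac14$. This sum starts at 0 and never exceeds $N\ln(2K)$, which proves the bounds on steps and operations. The output is nonnegative and lies in the kernel of $M$ by Steps 1 and 2.

*The support of a balanced vector survives.* Let $v$ be $K$-balanced with $Mv=0$. We claim that throughout the algorithm
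$$\sum_{j=1}^N w_jv_j=\sum_{j=1}^N v_j.\tag{2}$$
This holds initially. Suppose it holds at the start of an iteration. For each $j$ with $v_j>0$ we have $w_jv_j\le\sum_iv_i\le Kv_j$, and so $j\in J$. Hence $v\in V$. Step 3 changes the left side of (2) by $\frac1{2\gamma}\sum_{j\in J}q_jw_jv_j$, which is zero by (1).

This proves the claim, and shows that $J$ always contains the support of $v$. The output is positive on the final $J$. $\square$

The theorem of Adler and Beling follows.

THEOREM 3.1. *Let (P) have real algebraic integer coefficients, and put $d=\deg(A,b,c)$ and $L=L(A,b,c)$. Given $A$, $b$, $c$, $d$, and $L$, a real-number algorithm solves (P) in time polynomial in $m$, $d$, and $L$. Specifically, $O(m^5d\,(L+\log 2m))$ operations suffice.*

PROOF. Consider the following two systems in nonnegative variables $x',x'',s,y$:
$$\text{(S1)}\qquad A(x'-x'')+s=b;$$
$$\text{(S2)}\qquad A(x'-x'')+s=b,\qquad A^{\mathrm T}y=c,\qquad c^{\mathrm T}(x'-x'')-b^{\mathrm T}y=0 .$$
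Problem (P) is feasible exactly when (S1) is. By the duality theorem [13, Chapter 7], a feasible (P) is bounded exactly when (S2) is feasible, and any solution of (S2) gives an optimal primal-dual pair $(x'-x'',\,y)$. It is therefore enough to solve these two systems.

Write either system as $G\xi=g$, $\xi\ge0$, and put $M=[\,G\ \ {-g}\,]$. Since $n\le m$, this matrix has at most $2m+1$ rows and $N\le4m+1$ columns. Up to sign, its entries are 0, 1, or members of $\Psi$. Proposition 2.1 thus applies with the field $\mathbb Q(\Psi)$ and $t=2^{\lceil L\rceil}\ge T$. Compute $t$ by repeated doubling, compute $K=N(Nt)^{Nd}$ by $O(Nd)$ multiplications, and run Algorithm W on $M$ and $K$.

If the output has $z_N>0$, then $(z_1,\dots,z_{N-1})/z_N$ solves the system. If $z_N=0$, then Propositions 3.1 and 3.2 show that the system is infeasible. The cost is $O(m^4\log 2K)$, and $\log 2K=O(md\,(L+\log 2m))$. $\square$

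## 4. Extensions to Other Inputs

The degree and conjugate size were used only to choose $K$. They can be dropped from the input by repeatedly squaring a guess, a device attributed to Renegar in [15] and also used in [11]. The same algorithm then handles algebraic numbers that are not algebraic integers.

COROLLARY 4.1. *There is a real-number algorithm that, given only $A$, $b$, and $c$, solves (P) whenever $A$ has full column rank and the coefficients are real algebraic numbers. Let $d$ be the degree of $\mathbb Q(\Psi)$, and let $\rho$ be any positive integer such that $\rho\Psi$ consists of algebraic integers. The running time is polynomial in $m$, $d$, $\log\rho$, and $L(\rho A,\rho b,\rho c)$.*

PROOF. Introduce two more systems in nonnegative variables:
$$\text{(S3)}\qquad A^{\mathrm T}y=0,\qquad b^{\mathrm T}y=-1;$$
$$\text{(S4)}\qquad A(x'-x'')+s=b,\qquad A(h'-h'')+s'=0,\qquad c^{\mathrm T}(h'-h'')=1 .$$
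By duality and Farkas' lemma [13, Chapter 7], systems (S2), (S3), and (S4) are feasible exactly when (P) has an optimum, is infeasible, and is unbounded, respectively. Run Algorithm W on the matrices of all three systems for $K=2,4,16,256,\dots$, and stop at the first output whose last component is positive. Whatever the value of $K$, such an output solves its system, so the answer is correct.

Let $M$ be the matrix of the feasible system. It has $N\le6m+1$ columns. The matrix $\rho M$ describes the same system and has the same kernel, and it satisfies the hypotheses of Proposition 2.1 with $t=\rho\,2^{L(\rho A,\rho b,\rho c)}$. By Propositions 3.1 and 3.2, the search stops at the latest when $K\ge K_0=N(Nt)^{Nd}$. The last value tried is at most $K_0^2$, and $\log K$ doubles in each round. The total cost is therefore $O(m^4\log K_0)$. $\square$

## 5. Remarks

1. Propositions 2.1 and 3.1 do the work of Propositions 3.1–3.3 of [1], by the same underlying argument. The saving lies in Proposition 3.2. It replaces the perturbation and recovery procedure, the finite-precision ellipsoid method, and the volume bound [1, Propositions 3.5–3.7]. For the first two of these, [1] refers to other sources.

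2. A self-contained proof along the lines of [11] would also need a bound such as Proposition 3.1 and a reduction to feasibility. In place of Proposition 3.2 it would need three arguments: convergence of the inner "basic procedure," a lemma that turns its output into a valid rescaling, and the analysis of the outer loop [11, Section 4, Lemma 1, and Proposition 1]. Algorithm W has only the outer loop, and both of its properties are read from (1).

3. The vector $(w_jq_j)_{j\in J}$ is the Newton direction for maximizing $\sum_{j\in J}\ln w_j$ when the weights move parallel to the row space of the columns of $M$ indexed by $J$. The gain of $\frac14$ per step is thus an instance of the familiar progress of a damped Newton method [12]. No local convergence analysis is needed. The Newton decrement is $\|q\|_2$, and as soon as it falls below 1, Step 2 returns an exact answer.

4. Like Theorem 3.1 of [1], our results count operations on real numbers. We make no claim about the bit length of intermediate values. The Turing model is discussed in [1, Section 5] and treated by Beling [2].
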